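\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{A Kraft Inequality for Re-evaluating Hash Modes: the Case of an Ideal Compression Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a hash tree with leaves at several levels, the cost of modifying a block is the depth of its leaf, and the possible depths are given by Kraft's inequality. We show that such an inequality holds without any tree structure. We consider all modes that hash $l$ blocks to $O(n)$ bits with an ideal compression function from $(d+1)n$ to $n$ bits, and that have birthday collision resistance against adversaries limited only in their number of calls. Message lengths and honest numbers of calls are at most $2^{n^{o(1)}}$. Suppose that the mode can be re-evaluated in $u_i$ new calls after a modification of block $i$, all earlier calls being reusable. Then $\sum_i (2d+2)^{-(1+\eps)u_i}=O(1)$ for every $\eps>0$. A tree-based construction matches this bound. The optimal re-evaluation cost is therefore $(1+o(1))\log_{2d+2} l$, which for $d=1$ is half that of a Merkle tree. For error-free update algorithms that need not follow the mode at all, we prove the same lower bound on the mean cost with $\min(l,n)$ in place of $l$. This is still $\Omega(\log l)$ for messages of polynomial length.
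\end{abstract}

\section{Introduction}

A hash tree \cite{Mer} has two advantages over a sequential mode. Its branches can be evaluated in parallel, and after the modification of one block only one path has to be evaluated again. Both costs are governed by the depths of the leaves. Atighehchi \cite{Ati} brings the parallel time down to $\lceil\log_{d+1}(l/2)\rceil+2$ calls by placing leaves at all the levels, where $l$ is the number of blocks and one call absorbs $d$ chaining values besides its state. For trees of this kind, the attainable update costs follow from Kraft's inequality: a $K$-ary tree can have leaves at depths $u_1,\dots,u_l$ if and only if $\sum_iK^{-u_i}\le1$.

This says nothing about modes that are not trees. Incremental hashing was introduced by Bellare, Goldreich and Goldwasser \cite{BGG}, and the schemes of Bellare and Micciancio \cite{BM} update a digest with a constant number of calls. Their security, however, relies on computational problems such as discrete logarithms or knapsacks. We ask which update costs are possible when security rests on the compression function alone.

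For $d=1$ and birthday security, the best cost we know of is that of the $T_5$ tree of Dodis \emph{et al.} \cite{T5}, about $0.86\log_2l$ calls. Known lower bounds concern restricted schemes or other resources. Tamassia and Triandopoulos \cite{TT} prove logarithmic bounds for schemes that hash along a directed acyclic graph. Stam's bound \cite{Stam,SSY} constrains the number of calls of a complete evaluation. The bounds for memory checking \cite{BKV} count accesses to an untrusted memory. Closest to us, Christ \emph{et al.} \cite{CKMMP} show that the deterministic verifier of any vector commitment built from a random oracle with $w$-bit inputs makes $\Omega(\log l/\log w)$ calls. That bound is a constant for polynomial $l$, and it requires local openings, which an incremental hash function need not have. To our knowledge, a constant update cost had not been ruled out for general modes.

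We work with an ideal compression function from $(d+1)n$ to $n$ bits. Adversaries are charged only for their calls, and lengths and honest numbers of calls are at most $2^{n^{o(1)}}$. Stated for birthday security, digests of $O(n)$ bits and $K=2(d+1)$, the results are as follows.
\begin{itemize}
\item Whenever $\sum_iK^{-u_i}\le1$, there is a collision-resistant mode in which block $i$ is updated in $(1+\eps)u_i+O(1)$ calls (Theorem~\ref{thm:up}). For $d=1$ and equal costs, this is $(1/2+\eps)\log_2l+O(1)$.
\item Our main result is the converse (Theorem~\ref{thm:kraft}). If any collision-resistant mode is re-evaluated with costs $u_i$, then $\sum_iK^{-(1+\eps)u_i}=O(1)$. The mode may be adaptive and non-linear, and its topology may depend on the message. The update algorithm may precompute and may remember all its calls.
\item Consequently, when the modified position is random, the optimal expected cost of re-evaluation is asymptotically the entropy of this position divided by $\log_2K$ (Corollary~\ref{cor}). It is reached by a tree whose leaves lie at different levels.
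\item Finally, we allow any error-free algorithm to maintain the digest, even one that skips calls of the mode. Its mean cost is at least $(1-\eps)\log_K\min(l,n)-O(1)$ (Theorem~\ref{thm:any}).
\end{itemize}

Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} gives the construction and then the lower bounds.

\section{Terminology and background}\label{sec:def}

Logarithms without a base are binary. All parameters are functions of $n$, except $d$, $\sigma$ and $\eps$, which are constants. Apart from Kraft's inequality \cite{CT}, we use only the standard inequalities of probability theory.

\subsection{Computation model}

Let $d\ge1$ be an integer, let $w=(d+1)n$, and let $f:\{0,1\}^w\to\{0,1\}^n$ be a uniformly random function. A message $x=(x_1,\dots,x_l)$ consists of $l$ blocks of $n$ bits. A \emph{mode} is a deterministic algorithm $H$ with oracle $f$ that maps messages to digests of $m\ge n$ bits. Only calls to $f$ are counted. We write $Q(x)$ for the set of points queried during the evaluation of $H(x)$.

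A number $t\ge\max(l,n)$ bounds the number of calls of one evaluation. Throughout the paper we assume that
\[ \log t=n^{o(1)}, \]
which includes polynomial and quasi-polynomial sizes.

A mode has \emph{security exponent} $\sigma\in(0,1]$ if every adversary making at most $q\ge1$ calls finds a collision with probability at most $q\,2^{-\sigma n+o(n)}$. The term $o(n)$ depends neither on $q$ nor on the adversary, whose running time is not bounded. The birthday bound $q^2/2^n$ gives $\sigma=1/2$.

\subsection{Cost of an update}

An \emph{updater} for $H$ is a randomized algorithm with oracle $f$ and unlimited memory. It is initialized with a message, and then serves requests, each of which replaces one block. After each of these operations it outputs the digest of the current message, without error. Each operation makes at most $t$ calls.

Costs are measured in the following experiment. A sequence of positions $i_1,\dots,i_s$ is fixed, while $f$, the initial message and the $s$ new blocks are uniform and independent. The updater has \emph{costs} $(u_1,\dots,u_l)$ if, for every such sequence, the expected number of calls made while serving the requests is at most $u_{i_1}+\dots+u_{i_s}$. The initialization is not charged.

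The updater is \emph{faithful} if it re-evaluates the mode. Precisely, after each operation of the experiment, with probability at least $1-1/(2t)$, every point of $Q(x)$ for the current message $x$ has been queried by the updater at some time since its creation.

\head{Remark.} If changing $f$ at the single point $z$ can change $H(x)$, then every updater must have queried $z$. When this is true of all $z\in Q(x)$ with probability at least $1-1/(2t)$, as in Merkle trees and Merkle--Damg{\aa}rd chains, all updaters are faithful.

\section{Optimal update costs with and without a tree topology}\label{sec:main}

\subsection{A tree of arity $2(d+1)$}

Truncating the chaining values to $n/2$ bits doubles the arity of a tree, but collisions then cost $2^{n/4}$ calls. Large multicollisions still cost about $2^{n/2}$ calls, so that a subtree of constant size has few known preimages. We separate them with a universal hash function. This use of universal hashing comes from the work on multicollision resistance \cite{BKP,KNY}. Here the key is derived from the subtree itself, and a checksum prevents the adversary from learning it too early.

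\head{A compression function of arity $K^h$.} Let $K=2(d+1)$ and fix an integer $h\ge1$. Consider the complete $K$-ary tree of height $h$, and let $N$ be its number of nodes. Put $\tau=\lceil\log(N+2)\rceil$ and $c=\lfloor n/2\rfloor-\tau$. By prepending distinct $\tau$-bit tags and padding with zeros, we derive from $f$ independent functions $f_v$, one for each node $v$, and two more functions $f_{\rm key}$ and $f_{\rm out}$. For an input $x$ made of one block $x_v$ per leaf, $\Gamma(x)$ is computed as follows.
\begin{enumerate}
\item Each node $v$ computes $a_v\|a'_v$, where $a_v$ has $c$ bits. This value is $f_v(x_v)$ at a leaf, and $f_v(a_{v_1}\|\cdots\|a_{v_K})$ at a node with children $v_1,\dots,v_K$.
\item The \emph{key call} is $g=f_{\rm key}(a_{\rm root}\|\bigoplus_va'_v)$. Let $\xi\in\mathbb F_{2^c}$ be given by the first $c$ bits of $g$.
\item The output is $f_{\rm out}(g\|\phi_x(\xi))$, where $\phi_x$ is the polynomial over $\mathbb F_{2^c}$ whose coefficients are the $c$-bit pieces of $x$, padded with zeros.
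\end{enumerate}
All inputs fit in $w-\tau$ bits, and $\phi_x$ has degree less than $3K^h$ for large $n$. Modifying one block changes at most $h+3$ calls.

\begin{theorem}\label{thm:up}
Let $K=2(d+1)$ and $\eps>0$. Let $2\le l\le2^{n^{o(1)}}$ and let $u_1,\dots,u_l$ satisfy $\sum_iK^{-u_i}\le1$. There is a mode with $n$-bit digests, $O(l)$ calls and security exponent $1/2$, which has a faithful updater replacing block $i$ in at most $(1+\eps)u_i+C$ calls. The constant $C$ depends only on $\eps$.
\end{theorem}

\begin{proof}
Take $h=\lceil3/\eps\rceil$. By Kraft's inequality, there is a tree of arity at most $K^h$ with leaves at depths $\lceil u_i/h\rceil$. Contract its nodes of arity one, and apply $\Gamma$ at each of the fewer than $l$ remaining internal nodes, with unused inputs set to zero. An updater that stores all intermediate values replaces block $i$ in at most $(h+3)\lceil u_i/h\rceil\le(1+\eps)u_i+h+3$ calls.

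The shape of the tree is fixed, so a collision for the mode contains a collision for $\Gamma$. At the price of $O(l)$ more calls, we assume that the adversary evaluates the two messages it outputs. Let $q$ be its total number of calls, all distinct. We show that it succeeds with probability at most $n^{O(1)}q/2^{n/2}$. We may assume $q\le2^{c-1}$.

An input of $\Gamma$ is \emph{known} once its $N$ calls of Step~1 have been made. It then \emph{leads to} a well-defined key call. Consider four events.
\begin{itemize}
\item[(a)] Two calls have the same answer. This has probability at most $q^2/2^n$.
\item[(b)] Some $n$ calls have answers with the same first $c$ bits. This has probability at most $q^n2^{-c(n-1)}\le q2^{1-n}$.
\item[(c)] An input becomes known after the key call to which it leads.
\item[(d)] When a key call is made, two distinct known inputs $x,x'$ leading to it satisfy $\phi_x(\xi)=\phi_{x'}(\xi)$.
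\end{itemize}
We bound (c) and (d) at calls before which (b) has not occurred. The input of a key call prescribes $a_{\rm root}$, and the input of the call at a node prescribes $a_v$ for each child $v$. Going down the tree, there are thus fewer than $n$ choices of an earlier call at each node.

For (c), fix an earlier key call and a new call, whose tag designates a node $v$. There are at most $n^N$ ways to choose earlier calls at the other nodes. Each of them prescribes $a_v$ through the call above $v$, and $a'_v$ through the checksum. Hence (c) contributes at most $q^2n^N/2^n$. For (d), at most $n^N$ known inputs lead to a new key call, and they are determined before $\xi$ is drawn. Hence (d) contributes at most $3K^hqn^{2N}/2^c$.

Now suppose that $\Gamma(x)=\Gamma(x')$ with $x\ne x'$. Unless (a) occurs, $x$ and $x'$ have the same key call and $\phi_x(\xi)=\phi_{x'}(\xi)$. Then (c) or (d) occurs. The four bounds add up to $n^{O(1)}q/2^{n/2}$. \qed
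\end{proof}

\subsection{Recovering the topology of an arbitrary mode}

From now on we fix a mode with security exponent $\sigma$, an updater with costs $(u_i)$, and a constant $\eps\in(0,1)$. We put $K=(d+1)/\sigma\ge2$. Let $A$ be a set of $k$ positions and let $u=\frac1k\sum_{i\in A}u_i$. We treat two cases:
\begin{itemize}
\item[(I)] the updater is faithful;
\item[(II)] the updater is arbitrary and $k\le n^{1-\eps}$.
\end{itemize}
In both cases we will prove that
\begin{equation}\label{eq:goal}
K^u\ \ge\ k^{1-\eps}\,n/m
\end{equation}
for $k\ge k_0$ and $n\ge n_0$. Here $k_0$ depends only on $\eps$, $d$ and $\sigma$, and $n_0$ does not depend on $A$. We assume below that $k$ and $n$ are large in this sense.

\head{How can a cheap update lead to a collision?} Informally, an adversary with $2^\lambda$ calls erases some bits of a message and tries to tabulate the calls of many completions. A call that depends on at most $\lambda$ erased bits can be tabulated entirely. Any other call can be tabulated once $w-\lambda$ bits of its input are specified, as in Stam's bound \cite{Stam}. If more bits are erased than specified, digest included, then two tabulated messages collide. Cheap updates will allow such a choice. The first difficulty is that a general mode comes with no notion of the blocks on which a call depends.

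\head{Reading.} For a point $z$ and a set $U$ of positions, let $\mu_U(z,x)$ be the probability that $z\in Q(x')$, where $x'$ is obtained from $x$ by redrawing the blocks in $U$ uniformly and $f$ is fixed. This number does not depend on the blocks of $x$ in $U$. We say that $z\in Q(x)$ \emph{reads} $U$ at $x$ if $\mu_U(z,x)<t^{-2}$, and we put
\[ R_z=\{\,i\in A: z\text{ reads }\{i\}\text{ at }x\,\}. \]
In a Merkle tree, $R_z$ is typically the set of leaves of $A$ below the call. Unless stated otherwise, $f$ and $x$ are uniform and independent. The first two lemmas show that few calls read a given position.

\begin{lemma}\label{lem:faith}
In case (I), for every set $U$ of positions, the expected number of points of $Q(x)$ that read $U$ is at most $1+\sum_{i\in U}u_i$.
\end{lemma}

\begin{proof}
Initialize the updater with a uniform message, replace the blocks of $U$ one after the other, and let $x$ be the result. Condition on $f$, the initial message and the coins of the initialization. For each of the at most $t$ points $z$ queried during the initialization, $\mu_U(z,x)$ is then fixed, and it equals the conditional probability that $z\in Q(x)$. These points contribute at most $t\cdot t^{-2}\le1/2$ to the expectation. The points queried during the requests contribute at most $\sum_{i\in U}u_i$. The points never queried contribute at most $t/(2t)$. \qed
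\end{proof}

\begin{lemma}\label{lem:any}
For every updater there is a randomized oracle algorithm $B$ that always outputs $H(x)$ on input $x$, makes at most $t^2$ calls, and whose set $Q_B(x)$ of queried points satisfies
\[ \E\sum_{z\in Q_B(x)\cap Q(x)}|R_z|\ \le\ (u+2)k. \]
\end{lemma}

\begin{proof}
Run the updater on $t$ requests at independent uniform positions $i_1,\dots,i_t$ of $A$. Let $x^s$ be the message after $s$ requests, and let $S_s$ be the set of points queried up to then. Thus $\E|S_t|\le t+ut$. For $0\le s<t$, say that $z$ \emph{expires} at time $s$ if $z\in S_s\cap Q(x^s)$ and $z$ reads $\{i_{s+1}\}$ at $x^s$. Call this expiry \emph{false} if $z\in Q(x^{s'})$ for some $s'>s$.

Fix $s$ and condition on $f$, the positions and $x^{s+1},\dots,x^t$. Block $i_{s+1}$ of $x^s$ is still uniform, and the other blocks of $x^s$ are fixed. Each of the at most $t^2$ points of $\bigcup_{s'>s}Q(x^{s'})$ therefore expires at time $s$ with probability less than $t^{-2}$. So the expected total number of false expiries is at most $t$.

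All expiries of a point except the last one are false, and only points of $S_t$ expire. The expected total number of expiries is thus at most $(u+2)t$, and at some time $s<t$ it is at most $u+2$. Since $i_{s+1}$ is independent of $(f,x^s,S_s)$, this means that $\E\sum_{z\in S_s\cap Q(x^s)}|R_z|\le(u+2)k$, where the sets $R_z$ are taken at $x^s$.

On input $x$, algorithm $B$ draws $i_1,\dots,i_s$ and the values that get overwritten, takes $x_i$ as the last value of each position $i$, and runs the updater on this history. For uniform $x$ this is the experiment above up to time $s$. \qed
\end{proof}

We put $E=Q(x)$ in case (I) and $E=Q_B(x)\cap Q(x)$ in case (II). In both cases,
\begin{equation}\label{eq:deg}
\E\sum_{z\in E}|R_z|\ \le\ (u+2)k.
\end{equation}

The set $R_z$ is defined by redrawing one block at a time. We need to redraw all the unread blocks together, and the next lemma allows this.

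\begin{lemma}\label{lem:prod}
Let $U$ and $V$ be disjoint sets of positions and let $\delta>0$. Except with probability $\delta t$, every $z\in Q(x)$ satisfies
\[ \mu_{U\cup V}(z,x)\ \ge\ \delta\,\mu_U(z,x)\,\mu_V(z,x). \]
\end{lemma}

\begin{proof}
Fix $f$, $z$ and the blocks outside $U\cup V$. Then $\mu=\mu_{U\cup V}(z,x)$ is fixed, and we may assume that it is positive. The variable $\mu_U$ depends only on the blocks in $V$, the variable $\mu_V$ depends only on those in $U$, and both have mean $\mu$. So $\E[\mu_U\mu_V]=\mu^2$, and Markov's inequality gives $\Pr[\mu_U\mu_V>\mu/\delta]\le\delta\mu$. On average over $f$ and the fixed blocks, this bound is $\delta\Pr[z\in Q(x)]$. Summing over $z$ gives at most $\delta t$. \qed
\end{proof}

Put $\nu=n/\log n$ and $\Lambda=\lceil(\log k)^{36/\eps}\rceil$. Since $k\le t$, we have $\Lambda=n^{o(1)}$. A set $R\subseteq A$ is \emph{small} if $(k+1)^{|R|}\le2^\nu$. There are at most $2^\nu$ small sets. For $G\subseteq A$, a point $z\in Q(x)$ is \emph{regular} for $G$ if there is a small set $R\subseteq R_z\cap G$ such that
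\[ \mu_{G\setminus R}(z,x)\ \ge\ 2^{-\nu}. \]

\begin{lemma}\label{lem:reg}
Fix $G\subseteq A$. The expected number of points of $Q(x)$ that are not regular for $G$ is at most $1+\frac{\log k+2}{\Lambda}\sum_{i\in G}(u_i+1)$ in case (I), and at most $1$ in case (II).
\end{lemma}

\begin{proof}
We may assume $G\ne\emptyset$. Split $G$ recursively into halves, down to singletons. This gives a binary tree of subsets, with fewer than $2k$ nodes and at most $\log k+2$ levels. In each case we discard an event of probability at most $1/t$, which contributes at most $1$ to the expectation.

\emph{Case (I).} By Lemma~\ref{lem:faith}, the expected number of pairs made of a point and a node that it reads is at most $(\log k+2)\sum_{i\in G}(u_i+1)$. The points that read at least $\Lambda$ nodes thus account for the second term of the bound.

Let $z$ read fewer than $\Lambda$ nodes. Explore the tree from its root, stopping at the nodes that $z$ does not read. The explored subtree has fewer than $\Lambda$ internal nodes, hence at most $\Lambda$ leaves. These leaves partition $G$ into unread nodes $V_1,\dots,V_s$ and singletons read by $z$. The union $R$ of these singletons is a small subset of $R_z\cap G$.

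Apply Lemma~\ref{lem:prod} with $\delta=t^{-2}(2k)^{-\Lambda-1}$ to all disjoint pairs in which $V$ is a node and $U$ is a union of at most $\Lambda$ nodes. There are at most $(2k)^{\Lambda+1}$ pairs, so all the inequalities hold except with probability $1/t$. Starting from $\mu_\emptyset(z,x)=1$ and adding $V_1,\dots,V_s$ in turn, we get
\[ \mu_{G\setminus R}(z,x)\ge(\delta t^{-2})^\Lambda=2^{-O(\Lambda^2\log t)}\ge2^{-\nu}. \]

\emph{Case (II).} Here every subset of $A$ is small. For each internal node $I$ with children $I_0,I_1$, apply Lemma~\ref{lem:prod} with $\delta_I=2^{-|I|}/(kt^2)$ to the $2^{|I|}$ pairs $U\subseteq I_0$, $V\subseteq I_1$. All the inequalities hold except with probability $1/t$. For $z\in Q(x)$, take $R=R_z\cap G$ and use the pairs $(I_0\setminus R,I_1\setminus R)$ from the leaves up. This gives
\[ \mu_{G\setminus R}(z,x)\ge t^{-2k}\prod_I\delta_I=2^{-O(k\log t)}\ge2^{-\nu}, \]
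as required. \qed
\end{proof}

\subsection{Describing a message by a short record}

Unlike the subtrees of a tree, the sets $R_z$ may overlap in any way. The following lemma takes the place of Kraft's inequality for such a family. The weights will be probabilities of erasure, and $Z$ will consist of calls whose inputs are specified.

\begin{lemma}\label{lem:kraft}
Let $(S_z)_{z\in F}$ be a finite family of subsets of a finite set $G$, and let $\deg(i)$ be the number of $z$ with $i\in S_z$. Let $\kappa>1$ and $\rho>0$. There are $Z\subseteq F$ and weights $p_i\in(0,1]$ such that $\sum_{i\in S_z}p_i\le\rho$ for all $z\in F\setminus Z$, and
\[ \sum_{i\in G}p_i\ \ge\ \sum_{i\in G}\kappa^{-\deg(i)}+(\kappa-1)\rho\,|Z|. \]
\end{lemma}

\begin{proof}
Start with $Z=\emptyset$ and $p_i=\kappa^{-\deg(i)}$. While some $S_z$ with $z\notin Z$ has weight more than $\rho$, add $z$ to $Z$ and multiply by $\kappa$ the weights of the elements of $S_z$. Each step increases the total weight by more than $(\kappa-1)\rho$. The weight $p_i$ is multiplied at most $\deg(i)$ times, so it never exceeds $1$. \qed
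\end{proof}

\head{Parameters.} Let $\kappa=K^{1+\eps/2}$. Since $\sigma(\kappa-1)>\sigma(K-1)=d+1-\sigma$, we can fix a constant $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
(1-\gamma)^4\sigma(\kappa-1)\ >\ d+1-(1-\gamma)\sigma.
\end{equation}
We put
\[ \lambda=\lfloor(1-\gamma)\sigma n\rfloor,\qquad r=\lceil\log^2k\rceil,\qquad b=\lfloor\lambda/r\rfloor,\qquad M=\lceil n2^\nu\rceil. \]

\head{Records.} Fix a set $G\subseteq A$ and messages $y^1,\dots,y^M$. A \emph{record} is a triple $W=(J,\bar x,P)$. Here $J\subseteq G$, $\bar x$ is a message in which the last $b$ bits of each block of $J$ are erased, and $P$ is a list of at most $t$ strings of $w-\lambda$ bits. The \emph{length} of $W$ is
\[ |W|=ln-(b-\lceil\log k\rceil)\,|J|+(w-\lambda)\,|P|, \]
and $W$ is \emph{short} if $|W|\le ln-m-n$. For given $|J|$ and $|P|$ there are at most $2^{|W|}$ records. Hence
\begin{equation}\label{eq:count}
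\#\{(\text{short record},\ \text{digest})\}\ \le\ (t+1)^2\,2^{ln-n}\ \le\ 2^{ln-n/2}.
\end{equation}

For a small set $R\subseteq G$ and $1\le s\le M$, the \emph{hybrid} $x[R,s]$ is the message equal to $y^s$ on $G\setminus R$ and to $x$ elsewhere. The record $W$ \emph{fits} $(x,E)$ if $x$ is a completion of $\bar x$ and each $z\in E$ satisfies one of two conditions:
\begin{itemize}
\item $z$ has a prefix in $P$;
\item $z\in Q(x[R,s])$ for some $s$ and some small $R\subseteq G$ with $|R\cap J|\le r$.
\end{itemize}

\head{Tables.} Given $W$ alone, query all the points with a prefix in $P$. Then evaluate $H$ on all the hybrids $x'[R,s]$ in which $x'$ completes $\bar x$ and $|R\cap J|\le r$. The set of queried points is the \emph{table} $D(W)$. As $J\subseteq G$, such a hybrid involves at most $br\le\lambda$ of the erased bits. Building the table therefore takes at most
\[ t2^\lambda+tM2^\nu2^\lambda=2^{(1-\gamma)\sigma n+o(n)} \]
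calls. If $W$ fits $(x,E)$, then $E\subseteq D(W)$.

The next lemma is the core of the argument. We spread the bound (\ref{eq:deg}) over many scales and attack at a scale that receives little of it. Summing over scales is a familiar step in lower bounds for dynamic data structures \cite{PD}.

\begin{lemma}\label{lem:cover}
Suppose that (\ref{eq:goal}) fails. There is $p\in(0,1]$ with the following property. Let $G$ contain each element of $A$ independently with probability $p$, and let $y^1,\dots,y^M$ be uniform, all independently of $f$, $x$ and the coins of $B$. With probability at least $\eps/8$, some short record fits $(x,E)$, and its list $P$ consists of prefixes of points of $E$.
\end{lemma}

\begin{proof}
\emph{Choice of a scale.} Put $k'=kn/m\le k$. From $1\le K^u<k'k^{-\eps}$ we get $k'>k^\eps$, $u<\log k$ and $K^u<k'^{\,1-\eps}$. Hence $\kappa^u<k'^{\,1-\eps/2}$. The integer $L=\lfloor\log_\Lambda k'\rfloor$ tends to infinity with $k$. Since $k'<\Lambda^{L+1}$ and $\kappa^2\le\Lambda$, we have for large $k$
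\[ \kappa^{(u+2)/L}\ \le\ \Lambda^{1-\eps/2+2/L}\ \le\ \Lambda^{1-\eps/3}. \]
For $0\le j<L$, let
\[ F_j=\{z\in E:\Lambda^j<|R_z|\le\Lambda^{j+1}\},\qquad v_j=\frac1k\sum_{z\in F_j}|R_z|. \]
By (\ref{eq:deg}) we can fix $j$ with $\E\,v_j\le(u+2)/L$. By Markov's inequality, with probability at least $\eps/7$ we have $v_j\le(1+\eps/6)(u+2)/L$, and then
\begin{equation}\label{eq:scale}
\kappa^{v_j}\le\Lambda^{1-\eps/6}.
\end{equation}
We take $p=\Lambda^{-j}$ and put $\Theta=pk/\Lambda$. Note that $\Theta\ge k/k'=m/n\ge1$. We now work within the event (\ref{eq:scale}). We will discard a bounded number of other events, whose probabilities tend to $0$ as $k$ and $n$ grow, so that probability at least $\eps/8$ remains.

\emph{Points above the scale and irregular points.} Let $Y$ be the set of $z\in E$ that have $|R_z|>\Lambda^{j+1}$ or are not regular for $G$. By (\ref{eq:deg}) and Lemma~\ref{lem:reg},
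\[ \E|Y|\le(u+2)\Theta+1+(\log k+2)(u+1)\Theta=O(\Theta\log^2k). \]
So we may assume that $|Y|\le\Theta\log^3k$. By (\ref{eq:deg}), we may also assume that $R_z$ is nonempty for at most $k^2$ points $z\in E$.

\emph{Points below the scale.} If $|R_z|\le\Lambda^j$, then $|R_z\cap G|$ has mean at most $1$ over the choice of $G$. By Chernoff's bound it exceeds $r$ with probability $e^{-\Omega(r)}=o(k^{-2})$. We may assume that $|R_z\cap G|\le r$ for all these points.

\emph{Points at the scale.} For $i\in A$, let $\deg(i)$ be the number of $z\in F_j$ with $i\in R_z$. These degrees do not depend on $G$, and their mean over $A$ is $v_j$. Let $X=\sum_{i\in G}\kappa^{-\deg(i)}$. By convexity and (\ref{eq:scale}), the mean of $X$ over the choice of $G$ is at least
\[ pk\,\kappa^{-v_j}\ \ge\ \Theta\Lambda^{\eps/6}\ \ge\ \Theta\log^6k. \]
By Chernoff's bound we may assume that $X\ge\frac12\Theta\log^6k$.

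Apply Lemma~\ref{lem:kraft} to the family $(R_z\cap G)_{z\in F_j}$ with $\rho=(1-\gamma)r$, obtaining $Z$ and $(p_i)$. Put each $i\in G$ into $J$ independently with probability $p_i$. For $z\in F_j\setminus Z$, the mean of $|R_z\cap J|$ is at most $(1-\gamma)r$, so this size exceeds $r$ with probability $e^{-\Omega(r)}=o(k^{-2})$. The mean of $|J|$ is at least $X$, which is large. We may thus assume that $|R_z\cap J|\le r$ for all $z\in E\setminus(Y\cup Z)$, and that
\begin{equation}\label{eq:J}
|J|\ \ge\ (1-\gamma)\sum_{i\in G}p_i\ \ge\ (1-\gamma)X+(1-\gamma)^2(\kappa-1)\,r\,|Z|.
\end{equation}

\emph{The record.} Let $\bar x$ be obtained from $x$ by erasure in $J$, let $P$ list the prefixes of the points of $Y\cup Z$, and let $W=(J,\bar x,P)$. Any other $z\in E$ is regular, with a small set $R\subseteq R_z\cap G$ for which $|R\cap J|\le r$. The messages $y^s$ have played no role so far. Hence $z$ lies in none of the sets $Q(x[R,s])$ with probability at most $(1-2^{-\nu})^M\le e^{-n}$. Except with probability $te^{-n}$, the record $W$ fits $(x,E)$.

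It remains to check that $W$ is short. Since $r\log k=n^{o(1)}$, we have $b-\lceil\log k\rceil\ge(1-\gamma)^2\sigma n/r$. With (\ref{eq:J}) and (\ref{eq:gamma}), this gives
\begin{align*}
(b-\lceil\log k\rceil)\,|J|&\ge(1-\gamma)^3\sigma nX/r+(1-\gamma)^4\sigma(\kappa-1)\,n\,|Z|\\
&\ge(1-\gamma)^3\sigma nX/r+(w-\lambda)\,|Z|.
\end{align*}
Therefore
\[ ln-|W|\ \ge\ (1-\gamma)^3\sigma nX/r-w|Y|\ \ge\ n\Theta\,\bigl(\Omega(\log^4k)-O(\log^3k)\bigr). \]
For large $k$ this is at least $2n\Theta\ge m+n$. \qed
\end{proof}

\subsection{Case of faithful updaters}

We conclude by a compression argument, in the tradition of \cite{GT,CKMMP}.

\begin{theorem}\label{thm:kraft}
Consider a mode with security exponent $\sigma$ and digests of $m\ge n$ bits, and a faithful updater with costs $(u_1,\dots,u_l)$, where $\log t=n^{o(1)}$. Let $K=(d+1)/\sigma$. For every $\eps\in(0,1)$ there is a constant $C$, depending only on $\eps$, $d$ and $\sigma$, such that for all large $n$
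\[ \sum_{i=1}^lK^{-(1+\eps)u_i}\ \le\ C\,(m/n)^{1+\eps} \]
and
\[ \frac1l\sum_{i=1}^lu_i\ \ge\ (1-\eps)\log_Kl-\log_K(m/n)-C. \]
\end{theorem}

\begin{proof}
We first prove (\ref{eq:goal}) in case (I). Suppose that it fails, and consider the following adversary.
\begin{enumerate}
\item Draw $x$, $G$ and $y^1,\dots,y^M$ as in Lemma~\ref{lem:cover}. Evaluate $H$ on $x$ and on all its hybrids, in $2^{o(n)}$ calls.
\item These evaluations determine which records fit $(x,Q(x))$. Let $W(x)$ be the first short one in a fixed order, and give up if there is none.
\item Build the table $D(W(x))$.
\item Without further calls, search for a message $x'\ne x$ whose evaluation uses only points of the table and gives the digest $H(x)$.
\end{enumerate}
Fix $f$, $G$ and the messages $y^s$. By (\ref{eq:count}), at most $2^{ln-n/2}$ messages have a pair $(W(x),H(x))$ that is defined and is shared with no other message. If $x'\ne x$ has the same pair as $x$, then $W(x)$ fits $(x',Q(x'))$. So $Q(x')\subseteq D(W(x))$, and Step~4 succeeds.

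By Lemma~\ref{lem:cover}, the adversary finds a collision with probability at least $\eps/8-2^{-n/2}$. It makes $2^{(1-\gamma)\sigma n+o(n)}$ calls, for which the security assumption allows probability only $2^{-\gamma\sigma n+o(n)}$. This contradiction proves (\ref{eq:goal}).

Taking all the positions for $A$ gives the second inequality when $l\ge k_0$. When $l<k_0$, it holds with $C=\log_Kk_0$. For the first inequality, order the costs so that $u_1\le\dots\le u_l$, and choose $\eps'>0$ with $(1-\eps')(1+\eps)>1$. We apply (\ref{eq:goal}), with $\eps'$ in place of $\eps$, to the first $k$ positions. It gives $K^{u_k}\ge k^{1-\eps'}n/m$ for all $k\ge k_0$. Hence
\[ \sum_kK^{-(1+\eps)u_k}\ \le\ k_0+(m/n)^{1+\eps}\sum_{k\ge1}k^{-(1-\eps')(1+\eps)}, \]
and the series converges. \qed
\end{proof}

\begin{corollary}\label{cor}
Let $2\le l\le2^{n^{o(1)}}$, let position $i$ be modified with probability $\pi_i>0$, and put $\mathrm{Ent}(\pi)=\sum_i\pi_i\log(1/\pi_i)$. Consider modes with $n$-bit digests and security exponent $1/2$, with faithful updaters and $\log t=n^{o(1)}$. For every $\eps\in(0,1)$ there is $C=C(\eps,d)$ such that each of them satisfies, for large $n$,
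\[ \sum_i\pi_iu_i\ \ge\ (1-\eps)\frac{\mathrm{Ent}(\pi)}{\log(2d+2)}-C, \]
and one of them satisfies $\sum_i\pi_iu_i\le(1+\eps)\,\mathrm{Ent}(\pi)/\log(2d+2)+C$.
\end{corollary}

\begin{proof}
Let $K=2d+2$. By concavity of the logarithm,
\[ \log_K\sum_i\pi_i\,\frac{K^{-(1+\eps)u_i}}{\pi_i}\ \ge\ \frac{\mathrm{Ent}(\pi)}{\log K}-(1+\eps)\sum_i\pi_iu_i. \]
By Theorem~\ref{thm:kraft}, the left side is at most a constant, which gives the lower bound. For the upper bound, apply Theorem~\ref{thm:up} to the numbers $\log_K(1/\pi_i)$. \qed
\end{proof}

\head{Comparison of costs.} For $d=1$ and uniform positions, the coefficient of $\log l$ is $1$ for a Merkle tree and about $0.86$ for the $T_5$ tree. By Corollary~\ref{cor}, its infimum over all modes with faithful updaters is $1/2$. The comparison is asymptotic, and the constants in our lower bound are far too large to constrain practical lengths.

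\subsection{Case of arbitrary updaters}

An arbitrary updater may find the digest without making all the calls of the mode. The table then contains only $Q_B(x)\cap Q(x)$, which is not enough to run either algorithm. The adversary will invent the missing answers. The idea that only the queries common to two computations matter goes back to Impagliazzo and Rudich \cite{IR}; see also \cite{BMG}.

\begin{theorem}\label{thm:any}
Consider a mode with security exponent $\sigma$ and digests of $m\ge n$ bits, and any error-free updater with costs $(u_1,\dots,u_l)$, where $\log t=n^{o(1)}$. Let $K=(d+1)/\sigma$. For every $\eps\in(0,1)$ there is a constant $C$, depending only on $\eps$, $d$ and $\sigma$, such that for all large $n$
\[ \frac1l\sum_{i=1}^lu_i\ \ge\ (1-\eps)\log_K\min(l,n)-\log_K(m/n)-C. \]
\end{theorem}

\begin{proof}
It suffices to prove (\ref{eq:goal}) in case (II). Applied to the $\lfloor\min(l,n)^{1-\eps}\rfloor$ cheapest positions, it gives the statement with $(1-\eps)^2$ in place of $1-\eps$, and $\eps$ is arbitrary. Suppose then that (\ref{eq:goal}) fails. We now indicate oracles by superscripts.

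\emph{Fixing a pattern.} A short record has $(w-\lambda)|P|\le b|J|\le nk$, so $|P|\le k$. A \emph{pattern} consists of a set $J\subseteq G$ and two lists of call numbers, one for $B$ and one for $H$, of the same length at most $k$. There are $2^{O(k\log t)}=2^{o(n)}$ patterns.

Given a pattern, let $\Psi^f(x)=(W,\chi)$, where $\chi$ is the output of $B^f(x)$ and $W$ is made of $J$, the erasure of $x$, and the prefixes of the listed calls of $B^f(x)$. Define $\Phi^f(x)$ in the same way from $H^f(x)$ and the other list. A call that does not take place counts as the zero string. Let $\mathcal E(f,x)$ be the event that
\[ \Phi^f(x)=\Psi^f(x)=(W,\chi),\quad W\text{ is short},\quad Q_B^f(x)\cap Q^f(x)\subseteq D^f(W). \]
By Lemma~\ref{lem:cover}, with probability at least $\eps/8$ this event holds for some pattern. We can therefore fix the coins of $B$, the set $G$, the messages $y^s$ and a pattern so that
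\[ \theta=\Pr_{f,x}[\mathcal E(f,x)]\ \ge\ 2^{-o(n)}. \]
All the records produced with this pattern have the same length, so they are all short.

\emph{Inventing answers.} Let $f'$ be a random function independent of $f$. We use the following consequence of lazy sampling. If a deterministic algorithm is run with oracle $f$, and $f$ is then replaced by $f'$ outside the queried points, the resulting function is uniform and the algorithm has the same run with it.

For a record $W$, let $f_W$ be equal to $f$ on $D^f(W)$ and to $f'$ elsewhere. For each pair $e=(W,\chi)$ with $W$ short, put
\[ N_e=\{x:\Phi^{f_W}(x)=e\},\qquad T_e=\{x\in N_e:\Psi^f(x)=e\}. \]
All the elements of $T_e$ have true digest $\chi$. For each fixed $W$ the function $f_W$ is uniform, so
\begin{equation}\label{eq:N}
\E\sum_e|N_e|=\sum_x\sum_e\Pr[\Phi^f(x)=e]\ \le\ 2^{ln}.
\end{equation}

Now fix $x$. Run $B^f(x)$ to get $e=(W,\chi)=\Psi^f(x)$, and then build the table of $W$. Write $S=Q^f_B(x)$ and $D=D^f(W)$. Let $f^*$ be equal to $f$ on $S\cup D$ and to $f'$ elsewhere. Then $f^*$ is uniform, and it gives the same $e$, $S$ and $D$ as $f$. Moreover, $f^*$ and $f_W$ can differ only on $S\setminus D$. If $\mathcal E(f^*,x)$ holds, the evaluation of $H^{f^*}(x)$ never queries $S\setminus D$. In that case $\Phi^{f_W}(x)=\Phi^{f^*}(x)=e$, and so $x\in T_e$. Summing over $x$, we get
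\begin{equation}\label{eq:T}
\E\sum_e|T_e|\ \ge\ \theta\,2^{ln}.
\end{equation}

\emph{The attack.} The adversary draws $x$ and $f'$, computes $e=(W,\chi)=\Psi^f(x)$, and builds $D^f(W)$. It now knows $f_W$ entirely, and hence $N_e$. If $N_e$ is nonempty, it outputs $x$ and a uniform element $x'$ of $N_e$. It succeeds whenever $x$ and $x'$ are distinct elements of $T_e$. By the Cauchy--Schwarz inequality, together with (\ref{eq:N}), (\ref{eq:T}) and (\ref{eq:count}), the probability of this event is
\[ 2^{-ln}\;\E\sum_{e:\,N_e\ne\emptyset}\frac{|T_e|\,(|T_e|-1)}{|N_e|}\ \ge\ 2^{-ln}\,\frac{\bigl(\E\sum_e|T_e|\bigr)^2}{\E\sum_e|N_e|}-2^{-n/2}\ \ge\ \theta^2-2^{-n/2}. \]
This is $2^{-o(n)}$. The adversary makes $2^{(1-\gamma)\sigma n+o(n)}$ calls, for which the security assumption allows probability only $2^{-\gamma\sigma n+o(n)}$. This contradiction proves (\ref{eq:goal}). \qed
\end{proof}

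For $\sigma=1/2$ and $m=O(n)$, Theorems~\ref{thm:up} and~\ref{thm:any} determine the optimal mean cost of arbitrary updaters up to a factor $1+o(1)$ when $l\le n$ and $l\to\infty$. They determine it up to a constant factor for every polynomial length.

\head{Which hypotheses are needed?} The digest must be a function of the current message, since otherwise one could hash the list of requests sequentially at constant cost. Superpolynomial security would not be enough, since trees with severely truncated chaining values have constant height for polynomial $l$ \cite{CKMMP}. Our attacks use unbounded computation, so they say nothing against the computational security of the schemes of \cite{BM}. We do not know whether faithfulness is needed in Theorem~\ref{thm:kraft}. For lengths much larger than $n$, guessing the pattern in the last proof becomes too expensive.

\end{document}
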